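# Superposition from the Spectrum: When a Contexture Must Be a Sparse Code

Claude

*Autonomous unpublished manuscript*

## Abstract

The contexture theory identifies a pretrained representation with the top singular functions of a conditional expectation operator. It does not say what these functions look like. We prove that the singular values alone can force them to form a sparse code.

Suppose that the $d$-th singular value is at least $s$ and the next one is at most $t<s^2$. Then the $d$-dimensional embedding is a nonnegative combination of $O(1/\epsilon^2)$ out of $O(d)$ fixed vectors, up to relative squared error $\epsilon$ for every linear probe. The constants depend only on $s$ and $t$, and nothing else is assumed about the data. A one-layer TopK autoencoder of the same size reconstructs the embedding, and the context is close in operator norm to a mixture of polynomially many product distributions.

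The threshold is exact: at $t=s^2$, bounded sparsity can require exponentially many dictionary vectors. We also prove an average-case theorem for spectra without a gap.

## 1 Introduction

There are two influential accounts of what a pretrained encoder computes. The first is spectral. Many pretraining objectives are optimized by the top singular functions of the operator that relates an input $X$ to a context variable $A$ [1, 2, 3]. Zhai [1] calls this learning the contexture. The second account is superposition: each embedding combines a few vectors from a fixed dictionary [4, 5]. It is the premise of sparse autoencoders [6, 7].

Theoretical work on the second account generally assumes that the data come from a sparse generative model. The first account needs no such model, but it gives no geometric description of the embeddings.

Zhai [1, Section 3.3] points to a possible link. The kernel of a context is nonnegative, so its singular values must constrain its singular functions. This observation motivates his proposal to evaluate contexts through their spectra, but the constraint itself is left unspecified. We therefore ask:

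> *What does the spectrum of a context force its representation to look like?*

**Takeaways.**

- If the first discarded singular value is below the **square** of the last retained one, the representation is a sparse code over a dictionary of linear size. The sparsity does not grow with the embedding dimension, the input dimension or the context complexity.
- This covers moderate association, where the retained singular values are far from $1$ and the embedding need not describe a clustering.
- Without a gap, sparsity is still controlled by the singular values that exceed a small multiple of that square.
- The square is the exact threshold, and independent masking on the hypercube lies on it.

Section 2 states the main theorem, Section 3 treats spectra without a gap, and Section 4 gives lower bounds. The proofs are in the appendices.

### 1.1 Contexts and Sparse Codes: Definitions and an Example

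A **context** is a joint distribution $P^+$ of $(X,A)$ on $\mathcal X\times\mathcal A$. Both spaces are finite and both marginals have full support. No bound below depends on their sizes.

The expectation operator $T:L^2(P_{\mathcal A})\to L^2(P_{\mathcal X})$ is $(Tg)(x)=\mathbb E[g(A)\mid X=x]$. Its singular values, padded with zeros, are $1=s_0\ge s_1\ge\cdots$. Its left and right singular functions are $\mu_i$ and $\nu_i$, with $\mu_0\equiv1$. For $d\ge1$, put
$$\Phi=(\mu_1,\dots,\mu_d),\qquad V=\operatorname{span}\{\mu_0,\dots,\mu_d\},$$
and let $\Pi$ be the orthogonal projection onto $V$. The encoders that learn the contexture are the invertible linear images of $\Phi$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms.

**Definition 1.1.** A **$(k,M)$-sparse code** is a matrix $D\in\mathbb R^{d\times M}$, whose columns are called atoms, together with a map $z:\mathcal X\to\mathbb R^M$ whose values have at most $k$ nonzero entries. Its **average error** and **worst-case error** are, respectively,
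$$\frac1d\,\mathbb E|\Phi(X)-Dz(X)|^2,\qquad \max_{|w|=1}\mathbb E\big(w^\top\Phi(X)-w^\top Dz(X)\big)^2 .$$

The average error is the usual fraction of unexplained variance. The worst-case error is at least as large. It bounds the relative error of every linear probe, and hence of every encoder that learns the contexture.

**Example 1.2 (Revealing a fixed number of tokens).** Let $X$ be uniform on $[n]^\ell$, and let $A$ reveal a uniformly random set of $r$ positions, where $1\le r<\ell$. For $d=\ell(n-1)$,
$$s_d^2=\frac r\ell,\qquad s_{d+1}^2=\frac{r(r-1)}{\ell(\ell-1)}<s_d^4 .$$
The embedding is a sum of $\ell$ token vectors, however large $d$ is. Our main theorem shows that this kind of geometry follows from the inequality $s_{d+1}<s_d^2$ alone.

### 1.2 Prior Work

Dictionary learning and the theory of sparse autoencoders study how to recover or identify a sparse code whose existence is assumed [8, 9, 10]. Non-negative contrastive learning [11] obtains sparse features from an assumed model with latent classes. We are not aware of an earlier theorem that derives a sparse code from a spectral gap.

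The closest results come from spectral graph theory. Higher-order Cheeger inequalities [12], recently made sharp by Li [13], find $d+1$ disjoint sets of conductance $O\big(\sqrt{(1-s_d^2)\log(d+1)}\big)$. A large eigengap gives stronger conclusions [14, 15]. These results concern clusters and eigenvalues near $1$. In Example 1.2 with $\ell>16$ and $n$ large, no partition into $O(d)$ cells describes the embedding (Proposition 4.2). Oveis Gharan and Trevisan [16] approximate graphs of low threshold rank in cut norm, and the associated partition can be exponentially large in that rank.

Several of our tools are borrowed. Traces of powers of a random walk are used to find small sets in [17]. Tensor squares of vectors, and the passage from local to global correlation, are used in [18]. The square threshold parallels Bourgain's observation that differences of frequencies in the $\tau$-large spectrum often lie in the $\tau^2/2$-large spectrum (see [19, Section 4.6]). In this sense our theorem is related to the idempotent theorem of Green and Sanders [20], although no group is present here. Kozdoba and Mannor [21] study how products of independent features enter the spectrum. Finally, we use Maurey's sampling argument [22] and three matrix theorems stated in Appendix A.2.

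## 2 Superposition: The Geometry Forced by a Square Gap

For $y\in\mathbb R^M$, let $\operatorname{Top}_k(y)$ set the negative entries to zero and then keep only the $k$ largest entries.

**Theorem 2.1 (Proof in Appendix A.2).** *For all $s\in(0,1]$ and $t\in[0,s^2)$, there is a constant $C=C(s,t)$ with the following property. Let a context satisfy $s_d\ge s$ and $s_{d+1}\le t$, and let $\epsilon\in(0,1)$. Then for some $M\le Cd$ and $k\le C/\epsilon^2$:*

1. ***Sparse code.*** *There is a $(k,M)$-sparse code with nonnegative coefficients and worst-case error at most $\epsilon$.*
2. ***Autoencoder.*** *There are $W\in\mathbb R^{M\times d}$, $b\in\mathbb R^M$ and $D\in\mathbb R^{d\times M}$ such that*
$$\mathbb E\big|\Phi(X)-D\operatorname{Top}_k(W\Phi(X)+b)\big|^2\le\epsilon d .$$
3. ***Latent classes.*** *There is a mixture of at most $(2d)^{C/\epsilon^2}$ product distributions, with the same marginals as $P^+$, whose expectation operator $T'$ satisfies $\|T-T'\|\le s_{d+1}+\sqrt\epsilon$.*

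*If $t\le s^2/10$, one can take $C=(2/s)^{O(1)}$.*

**Remark 2.2.** Any code with worst-case error below $1$ needs at least $d$ atoms, so the dictionary size has the optimal order. Truncating the singular value decomposition gives error $s_{d+1}$, but it usually destroys positivity. Part 3 achieves nearly the same error with a genuine context whose latent variable has $O(\log d)$ bits.

The difficulty lies in the discarded singular values. If $\sum_i s_i^2=O(d)$, the context itself supplies a dictionary by standard sparsification. But this sum is a lower bound for the squared context complexity of [1], and it can be enormous. In Example 1.2 it equals $n^r$, and our hypothesis places no upper bound on it. The core of the proof replaces the context by a simple one that remains correlated with every learned feature.

For a partition $\mathcal P$ of $\mathcal X$, let $E_{\mathcal P}$ denote conditional expectation given the cell of $X$.

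**Theorem 2.3 (Proof in Appendix A.1).** *Under the hypotheses of Theorem 2.1, there is a random partition $\mathcal P$ of $\mathcal X$ into at most $Cd$ cells such that*
$$\mathbb E_{\mathcal P}\|E_{\mathcal P}f\|^2\ge C^{-1}\|f\|^2\qquad\text{for all }f\in V .$$

Here is the idea. If a vector-valued function retains a fraction $s$ of its norm under the operator, positivity forces its tensor square to retain a fraction $s^2$. Under a square gap, the tensor square must then overlap $V$. Applying the operator and renormalizing restores the retained fraction, so we can square again. Each squaring makes the small angles' complement irrelevant: cosines that were small become much smaller.

Now let $M$ be the least number of cells that suffices. Minimality yields a function whose values are nearly orthogonal, except on a set of pairs of density about $1/M$. We square it six times and test it against the partition with $M$ cells, smoothed by the context. Smoothing reduces the trace from $M$ to $d+1$ plus a tiny multiple of $M$. The comparison forces $M=O(d)$.

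## 3 Sparse Codes Without a Gap

Many spectra decay smoothly. For the average error, it is enough to count singular values down to the level of the square.

**Theorem 3.1 (Proof in Appendix B).** *Take any context with $s=s_d>0$. For $\epsilon\in(0,1)$, let*
$$H=\sum_{i\ge0:\ s_i>\epsilon s^2/2}s_i^2,\qquad k=\left\lceil\frac{4H}{d\,s^4\epsilon^2}\right\rceil .$$
*Then there is a $(k,kd)$-sparse code with average error at most $\epsilon$.*

For fixed $s$ and $\epsilon$, the sparsity is thus bounded whenever $O(d)$ singular values exceed $\epsilon s^2/2$. The smaller singular values play no role. The atoms in the proof are embeddings of randomly drawn values of $A$, and the code is found by orthogonal matching pursuit.

## 4 Sharpness: Dense Representations at the Threshold

The hypercube model of [1, Section 5.1] shows that the inequality $t<s^2$ must be strict.

**Proposition 4.1 (Proof in Appendix C).** *Let $0<s<1$ and $d\ge2$. Let $X$ be uniform on $\{-1,1\}^d$, and let $A$ reveal each coordinate independently with probability $s^2$. Then $s_d=s$ and $s_{d+1}=s^2$, and:*

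1. *Every $(k,M)$-sparse code with average error at most $1/2$ has $k\ln(2M)\ge d/8$.*
2. *If a mixture of $L$ product distributions has the same marginals and $\|T-T'\|\le s-\Delta$ with $\Delta>0$, then $\ln L\ge d\Delta^2/2$.*

Consequently, for $0\le t<s<1$, the conditions $s_d\ge s$ and $s_{d+1}\le t$ guarantee bounded sparsity over a linear dictionary **if and only if $t<s^2$**.

**Proposition 4.2 (Proof in Appendix C).** *In Example 1.2, fix $\ell,r,k$ and let $n\to\infty$. If there are $(k,O(d))$-sparse codes with average error at most $1/2$, then*
$$k\ge\frac{\ell}{16}=\frac1{16}\cdot\frac{s_d^2-s_{d+1}^2}{s_d^4-s_{d+1}^2}.$$

So no constant in Theorem 2.1 can be uniform as $s\to0$, or as $t/s^2\to1$. For $r=1$, Theorem 3.1 gives $k=O(\ell/\epsilon^2)$, which matches this lower bound for fixed $\epsilon\le1/2$.

**Remark 4.3.** Theorem 3.1 fails for the worst-case error. Fix $j$ with $s^j\le\epsilon s^2/2$. With probability $1/2$ use the context of Proposition 4.1 on $\{-1,1\}^\ell$, and otherwise draw $X=A$ uniformly from $\ell^j$ additional points. For $d=\ell^j+\ell$ we have $H=O(d)$. Yet worst-case error $1/2$ on the $\ell$ hypercube coordinates forces $k\ln(2M)\ge\ell/8$.

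## 5 Conclusion

Two singular values can determine the geometry of a representation. Below the square threshold, every contexture is a sparse code over a linear dictionary. At the threshold, it can be dense. These results concern exact singular functions, and they leave the following problems open.

**Constants and algorithms.** Our exponents are large and have not been optimized. The constant $C(s,t)$ is exponential in $1/(1-t/s^2)$, whereas the lower bound is polynomial. The proof of Theorem 2.1 establishes existence and does not show that gradient training finds the autoencoder.

**Identifiability.** We do not claim that the atoms are unique or interpretable. It would be useful to know which spectra force uniqueness.

**Other objectives.** Cross-entropy objectives need not recover singular functions. We do not know whether their optima obey a similar threshold.

## Appendix A: Proofs for Section 2

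Let $p$ be the least positive integer with $(t/s^2)^{2p}\le1/100$, and put
$$K=(TT^*)^p,\qquad \alpha=s^{2p}/10\le1/10,\qquad\gamma=\alpha^{13}.$$
We identify an operator $S$ with its kernel through $(Sf)(x)=\mathbb E[S(x,X)f(X)]$. The operator $K$ has a symmetric nonnegative kernel, with $K1=1$ and $0\preceq K\preceq I$. It preserves $V$, and
$$\text{its eigenvalues are at least }10\alpha\text{ on }V\text{ and at most }\alpha^2\text{ on }V^\perp. \tag{1}$$
All our constants will be $\alpha^{-O(1)}$. If $t\le s^2/10$, then $p=1$, which gives the last sentence of Theorem 2.1.

A **field** is a function with values in a finite-dimensional Euclidean space. Operators act on it coordinatewise, and $\|v\|^2=\mathbb E|v|^2$. The **square** of a field is $v^\square=v\otimes v/|v|$, taken to be zero where $v=0$. Thus $|v^\square|=|v|$, and
$$\langle v^\square(x),v^\square(x')\rangle=\frac{\langle v(x),v(x')\rangle^2}{|v(x)||v(x')|}.$$

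### A.1 Proof of Theorem 2.3

Call a field $v$ on $\mathcal X$ **$(c,\delta)$-diffuse** if there is a symmetric nonnegative kernel $S$, with operator norm $\|S\|\le\delta$, such that
$$|\langle v(x),v(x')\rangle|\le c\,|v(x)||v(x')|+S(x,x')\qquad\text{for all }x,x'. \tag{2}$$

**Lemma A.1.** *Let $M\ge2$. Let $v_0$ be a field with coordinates in $V$ and $\|v_0\|=1$. Suppose that $\|E_{\mathcal P}v_0\|^2<\gamma$ for every partition with fewer than $M$ cells. Then there is an $(\alpha^5,\alpha^{-4}/M)$-diffuse field $v$ with $\|v\|\le1$ and $\|Kv\|\ge2\alpha$.*

**Proof.** We first record the length of $v_0$ in its direction. The kernel $e^{-\alpha^2|y-y'|}$ on $\mathbb R$ is positive definite, so it equals $\langle\psi(y),\psi(y')\rangle$ for some unit vectors $\psi(y)$. Put $u=v_0\otimes\psi(\ln|v_0|)$, with $u=0$ where $v_0=0$. Then $|u|=|v_0|$.

For two points in the support of $v_0$, let $\Delta=\big|\ln|v_0(x)|-\ln|v_0(x')|\big|$. Since $\Delta e^{-\Delta}\le1/2$,
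$$|\langle u(x),u(x')\rangle-\langle v_0(x),v_0(x')\rangle|\le\alpha^2\Delta\,|v_0(x)||v_0(x')|\le\frac{\alpha^2}2\big(|v_0(x)|^2+|v_0(x')|^2\big).$$
Integrating against the kernel of $K^2$ gives $\|Ku\|^2\ge\|Kv_0\|^2-\alpha^2\ge99\alpha^2$. Hence $\|Ku\|\ge9\alpha$.

For $x$ in the support of $u$, define its **cap** to be the set of $x'$ in that support with
$$|\langle u(x),u(x')\rangle|\ge\alpha^5|u(x)||u(x')|.$$
Give a set $F$ the mass $\mathbb E[|u|^21_F]$, and let $\delta=\alpha^{-4}/M$. Start with $R$ equal to the support of $u$. While some cap meets $R$ in mass greater than $\delta$, remove that intersection from $R$. Fewer than $1/\delta$ pieces are removed. Let $v=u1_R$ for the final $R$.

Define $S(x,x')=|v(x)||v(x')|$ if $x'$ lies in the cap of $x$, and $S(x,x')=0$ otherwise. Then (2) holds with $c=\alpha^5$. The stopping rule gives $S|v|\le\delta|v|$ pointwise, so $\|S\|\le\delta$ by the Schur test.

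It remains to bound the removed mass. Consider a piece removed from the cap of $x$, and let $\theta=v_0(x)/|v_0(x)|$. On this piece,
$$|\langle v_0,\theta\rangle|\ge\alpha^5|v_0|,\qquad \big|\ln|v_0|-\ln|v_0(x)|\big|\le5\alpha^{-2}\ln(1/\alpha).$$
Split it according to the sign of $\langle v_0,\theta\rangle$ and the value of $\lfloor\ln|v_0|\rfloor$. This creates at most $20\alpha^{-2}\ln(1/\alpha)+4\le\alpha^{-4}/2$ cells. On each such cell $F$,
$$|\mathbb E[v_0\mid F]|^2\ge\alpha^{10}e^{-2}\,\mathbb E[|v_0|^2\mid F]\ge\alpha^{11}\,\mathbb E[|v_0|^2\mid F].$$
Add one cell for all remaining points. The resulting partition has fewer than $M/2+1\le M$ cells, so the hypothesis gives $\alpha^{11}\|u-v\|^2<\alpha^{13}$. Therefore $\|Kv\|\ge9\alpha-\alpha\ge2\alpha$. ∎

**Lemma A.2.** *Let $v$ be $(c,\delta)$-diffuse with $c\le1$, $\|v\|\le1$ and $\|Kv\|\ge2\alpha$. Then there is a $(c^2/\alpha^4,\ \delta/\alpha^4)$-diffuse field $w$ with $\|w\|\le1$ and $\|\Pi w\|\ge1/2$. In particular, $\|Kw\|\ge2\alpha$.*

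**Proof.** Fix $x$ with $Kv(x)\ne0$, and let $\theta$ be the direction of $Kv(x)$. By Cauchy–Schwarz,
$$|Kv(x)|^2\le K\!\left(\frac{\langle v,\theta\rangle^2}{|v|}\right)\!(x)\cdot K|v|(x)\le|Kv^\square(x)|\cdot K|v|(x).$$
Taking expectations and applying Cauchy–Schwarz again yields
$$\omega:=\|Kv^\square\|\ge\|Kv\|^2\ge4\alpha^2 .$$
Define
$$w_0=Kv^\square/\omega,\qquad h=K|v|/\omega,\qquad w=w_0\,1\{|w_0|\ge\alpha^2h\}.$$
We have $\|w_0\|=1$, and (1) gives $\|(I-\Pi)w_0\|\le\alpha^2/\omega\le1/4$. Also $\|w-w_0\|\le\alpha^2\|h\|\le1/4$. Hence $\|\Pi w\|\ge1/2$, and $\|Kw\|\ge5\alpha$ by (1).

Applying (2) twice gives
$$0\le\langle v^\square(x),v^\square(x')\rangle\le c\,|\langle v(x),v(x')\rangle|+S(x,x')\le c^2|v(x)||v(x')|+2S(x,x').$$
Since $K$ is nonnegative, we may apply it in both variables:
$$0\le\langle w_0(x),w_0(x')\rangle\le c^2h(x)h(x')+2\omega^{-2}(KSK)(x,x').$$
On the support of $w$ we have $h\le|w|/\alpha^2$. The last kernel is symmetric and nonnegative, with norm at most $\delta/\alpha^4$. ∎

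**Proof of Theorem 2.3.** Let $\mathcal N_M$ be the convex hull of the operators $E_{\mathcal P}$ for partitions with at most $M$ cells. Each $N\in\mathcal N_M$ has a nonnegative kernel, with $0\preceq N\preceq I$ and $\operatorname{tr}N\le M$.

Let $M$ be the least integer for which some $N\in\mathcal N_M$ satisfies
$$\langle f,Nf\rangle\ge\gamma\|f\|^2\qquad\text{for all }f\in V, \tag{3}$$
and fix such an $N$. The partition into singletons shows that $M$ exists. We have $M\ge2$ because $\mu_1$ has mean zero. It suffices to prove $M\le\alpha^{-84}d$.

Apply the minimax theorem to $\operatorname{tr}(\Sigma N')$, where $N'\in\mathcal N_{M-1}$ and $\Sigma$ is a positive semidefinite operator on $V$ of trace one. By minimality of $M$, some $\Sigma=\sum_i\rho_i\,f_i\otimes f_i$, with orthonormal $f_i\in V$, makes this quantity less than $\gamma$ for every $N'$. The field $v_0=(\sqrt{\rho_i}f_i)_i$ then satisfies the hypothesis of Lemma A.1.

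Apply that lemma, and then apply Lemma A.2 six times. After $j$ applications of Lemma A.2, the diffuseness parameters are $(\alpha^{4+2^j},\ \alpha^{-4-4j}/M)$. We obtain an $(\alpha^{68},\alpha^{-28}/M)$-diffuse field $w$ with $\|w\|\le1$ and $\|\Pi w\|\ge1/2$. Let $S$ be its kernel in (2).

Set $Q=K^{21}NK^{21}$. This is a positive semidefinite contraction with a nonnegative kernel. Computing its trace in an eigenbasis of $K$ gives
$$\operatorname{tr}Q\le d+1+\alpha^{84}M .$$
By (1) and (3),
$$\langle w,Qw\rangle^{1/2}=\|N^{1/2}K^{21}w\|\ge\tfrac12\sqrt\gamma\,(10\alpha)^{21}-\alpha^{42}\ge2\alpha^{28}.$$
On the other hand, integrate (2) against the kernel of $Q$, and use $\operatorname{tr}(QS)\le\|S\|\operatorname{tr}Q$. This gives
$$\langle w,Qw\rangle\le\alpha^{68}\langle|w|,Q|w|\rangle+\operatorname{tr}(QS)\le\alpha^{68}+\alpha^{56}+\frac{(d+1)\alpha^{-28}}M .$$
Together these bounds imply $2\alpha^{56}\le(d+1)\alpha^{-28}/M$. Thus $M\le\alpha^{-84}d$. ∎

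### A.2 Proof of Theorem 2.1

We use three published results.

- **Sparsification [23].** Suppose $N=\sum_jy_j\otimes y_j$ has $\|N\|\le1$ and $\operatorname{tr}N\le M$, with $M\ge1$. For $\delta\in(0,1)$, there are weights $\rho_j\ge0$, of which $O(M/\delta^2)$ are nonzero, such that $\|\sum_j\rho_j\,y_j\otimes y_j-N\|\le\delta$.
- **Marcus–Spielman–Srivastava [24, Theorem 1.4].** Suppose independent, finitely supported random vectors satisfy $\sum_i\mathbb E\xi_i\xi_i^\top=I$ and $\mathbb E|\xi_i|^2\le\delta$. Then $\|\sum_i\xi_i\xi_i^\top\|\le(1+\sqrt\delta)^2$ with positive probability. Adding deterministic vectors shows that "$=I$" can be replaced by "$\preceq I$".
- **Matrix Chernoff [25].** Suppose independent $n\times n$ matrices satisfy $0\preceq Y_i\preceq I$ and $\sum_i\mathbb EY_i\succeq\mu I$. Then $\lambda_{\min}(\sum_iY_i)\le\mu/2$ with probability at most $ne^{-\mu/8}$.

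**Nonnegative features.** The operator $N$ in (3) is a sum of terms $y\otimes y$, where each $y$ is a nonnegative multiple of the indicator of a cell. Sparsify it with $\delta=\gamma/2$. This gives nonnegative functions $u_1,\dots,u_m$, with $m=O(\alpha^{-110}d)$, such that $N'=\sum_ju_j\otimes u_j$ satisfies
$$\|N'\|\le2,\qquad\langle f,N'f\rangle\ge\tfrac\gamma2\|f\|^2\quad(f\in V). \tag{4}$$
In particular, $m>d$.

Put $\epsilon'=\epsilon d/(24m)$. Let $q$ be the least positive integer with $2\gamma^{-1}\alpha^{2q}\le\epsilon'$, and define
$$B^2=2\gamma^{-1}\alpha^{-2q},\qquad k=\lceil B^2/\epsilon'\rceil .$$
Then
$$B^2\alpha^{4q}\le\epsilon',\qquad B^2/k\le\epsilon'. \tag{5}$$
Minimality of $q$ gives $B^2\le4\gamma^{-2}\alpha^{-2}/\epsilon'$, so $k\le\alpha^{-O(1)}/\epsilon^2$.

**Linear decoding.** Let $U\beta=\sum_j\beta_ju_j$, so that $UU^*=N'$. For $f\in V$, define
$$\beta(f)=U^*(\Pi N'\Pi)^{-1}K^{-q}f,$$
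where both inverses are taken on $V$. Put $c_j=K^qu_j\ge0$ and $c=(c_1,\dots,c_m)$. By (1) and (4),
$$\beta(f)^\top\Pi c=f,\qquad|\beta(f)|\le B\|f\|,\qquad\|\beta(f)^\top c-f\|^2\le2\alpha^{4q}B^2\|f\|^2. \tag{6}$$
Let $D$ have rows $\beta(\mu_1)^\top,\dots,\beta(\mu_d)^\top$. Then $\Phi=D\Pi c$ and $\|D\|\le B$. The Gram matrix $\Gamma_{jl}=\langle c_j,c_l\rangle$ is entrywise nonnegative and has norm at most $2$.

**Part 1.** The vector $h=\sum_{i\ge0}(\Gamma/4)^i\mathbf 1$ is positive and satisfies $\Gamma h\le4h$. Let $\sigma(x)=\sum_jh_jc_j(x)$.

For each $x$, draw an index $j$ with probability $h_jc_j(x)/\sigma(x)$, and form the vector $(\sigma(x)/h_j)e_j$. Use the zero vector if $\sigma(x)=0$. This random vector has mean $c(x)$. Its second moment in a direction $\beta$, averaged over $X$, is
$$\sum_j\beta_j^2\,\frac{(\Gamma h)_j}{h_j}\le4|\beta|^2.$$
Let $z(x)$ be the average of $k$ such vectors, with all draws independent, and put $\xi_x=\sqrt{P_{\mathcal X}(x)}\,(\Phi(x)-Dz(x))$. Adding squared bias and variance, and using (5) and (6), gives
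$$\sum_x\mathbb E\,\xi_x\xi_x^\top\preceq(2\alpha^{4q}+4/k)B^2I\preceq\tfrac\epsilon4I .$$

At most $d$ points have $\mathbb E|\xi_x|^2>\epsilon/4$. Give each of them its own additional atom $\Phi(x)$, so that its residual is zero. Apply the Marcus–Spielman–Srivastava theorem to the remaining vectors $2\xi_x/\sqrt\epsilon$, with $\delta=1$. Some outcome has $\sum_x\xi_x\xi_x^\top\preceq\epsilon I$. This is the required code, with $m+d$ atoms.

**Part 2.** The coordinates of $\Pi c$ lie in $V$, so $\Pi c=W\Phi+b$ for some $W$ and $b$. Since $\operatorname{Top}_k(y)$ is a nearest nonnegative $k$-sparse vector to $y$, we have pointwise
$$|\Pi c-\operatorname{Top}_k(\Pi c)|\le|\Pi c-c|+|c-\operatorname{Top}_k(c)|\le|\Pi c-c|+\frac1{\sqrt k}\sum_jc_j .$$
Moreover, $\|\Pi c-c\|^2\le2m\alpha^{4q}$ and $\|\sum_jc_j\|^2=\mathbf 1^\top\Gamma\mathbf 1\le2m$. Therefore
$$\|\Phi-D\operatorname{Top}_k(W\Phi+b)\|^2\le4mB^2(\alpha^{4q}+1/k)\le8m\epsilon'\le\epsilon d .$$

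**Part 3.** Draw $L=\lfloor8\gamma^{-1}\ln(d+1)\rfloor+1$ partitions independently from the mixture defining $N$. By the matrix Chernoff bound on $V$, we can fix them so that the average of their conditional expectations satisfies (4).

Label an input by a uniformly random index in $[L]$, together with its cell in the corresponding partition. This label $Y$ takes at most $L\alpha^{-84}d$ values. The averaged operator is $\sum_yu_y\otimes u_y$, where $u_y(x)=P(y\mid x)/\sqrt{P(y)}$. Thus (6) applies to these functions as well, with the same $q$ and $B$.

Starting from $X$, take $q$ steps of the Markov chain $K$ and let $Y'$ be the label of the endpoint. Then $Y'$ has the same marginal as $Y$. For $g_f(y)=\beta_y(f)/\sqrt{P(y)}$, we get
$$\mathbb E[g_f(Y')\mid X]=\beta(f)^\top c(X),\qquad\mathbb Eg_f(Y')^2\le B^2\|f\|^2 .$$
Let $Z=(Y'_1,\dots,Y'_k)$ consist of copies that, given $X$, are independent of each other and of $A$. By (5) and (6),
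$$\mathbb E\Big(f(X)-\frac1k\sum_lg_f(Y'_l)\Big)^2\le\epsilon\|f\|^2\qquad(f\in V).$$

Define $N_Zf=\mathbb E[\mathbb E[f(X)\mid Z]\mid X]$. Conditional expectation is the best predictor from $Z$, so $\langle f,(I-N_Z)f\rangle\le\epsilon\|f\|^2$ on $V$. Since $0\preceq N_Z\preceq I$, it follows that $\|(I-N_Z)\Pi\|\le\sqrt\epsilon$.

The mixture $\sum_zP(z)P(x\mid z)P(a\mid z)$ has the original marginals, and its expectation operator is $T'=N_ZT$. Hence
$$\|T-T'\|\le\|(I-N_Z)\Pi\|+\|(I-\Pi)T\|\le\sqrt\epsilon+s_{d+1}.$$
It has at most $(L\alpha^{-84}d)^k\le(2d)^{C/\epsilon^2}$ components. ∎

## Appendix B: Proof for Section 3

**Proof of Theorem 3.1.** Let $v(a)=(\nu_i(a)/s_i)_{i=1}^d$ and $b=\|v\|^2$. Then
$$Tv=\Phi,\qquad\mathbb E\,vv^\top\preceq s^{-2}I,\qquad b\le d/s^2 .$$
In each round we add $d$ atoms to the dictionary, and each input selects one of them. Let $r(x)$ be the component of $\Phi(x)$ orthogonal to the atoms that $x$ has selected so far. Write $\|r\|^2=\rho d$. Initially $\rho=1$. Suppose that $\rho>\epsilon$.

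Since $\mathbb E_{P^+}\langle r(X),v(A)\rangle=\langle r,\Phi\rangle=\rho d$, Cauchy–Schwarz gives
$$\langle r^\square,Tv^\square\rangle=\mathbb E_{P^+}\frac{\langle r,v\rangle^2}{|r||v|}\ge\frac{(\rho d)^2}{\sqrt{\rho db}} .$$
The part of $T$ with singular values at most $\epsilon s^2/2$ contributes at most $(\epsilon s^2/2)\sqrt{\rho db}$, which is at most half of this lower bound. The remaining part has a kernel of norm $\sqrt H$ in $L^2(P_{\mathcal X}\times P_{\mathcal A})$. Another application of Cauchy–Schwarz yields
$$\mathbb E_{P_{\mathcal X}\times P_{\mathcal A}}\frac{\langle r,v\rangle^4}{|r|^2|v|^2}\ge\frac{(\rho d)^3}{4bH}.$$

Draw $x$ with density $|r|^2/(\rho d)$. Independently, draw $a_1,\dots,a_d$ with density $|v|^2/b$. Let $\zeta_j$ be the squared cosine between $r(x)$ and $v(a_j)$. Then
$$\mathbb E\zeta_j^2\ge\frac{(\rho d)^2}{4b^2H},\qquad\mathbb E[\zeta_j\mid x]\le\frac1{s^2b}.$$
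Using $\zeta_j\le1$, then Jensen's inequality conditionally on $(x,a_j)$, and finally $d/(s^2b)\ge1$, we obtain
$$\mathbb E\max_j\zeta_j\ge\sum_j\mathbb E\frac{\zeta_j^2}{1+\sum_{l\ne j}\zeta_l}\ge\frac{d\,\mathbb E\zeta_1^2}{1+d/(s^2b)}\ge\frac{s^2b}2\,\mathbb E\zeta_1^2\ge\tau\rho^2,\qquad\tau:=\frac{ds^4}{8H}.$$

Thus some choice of the atoms $v(a_j)$ reduces $\rho$ to at most $\rho(1-\tau\rho^2)$. This increases $\rho^{-2}$ by at least $2\tau$. After at most $\lceil1/(2\tau\epsilon^2)\rceil=k$ rounds, we have $\rho\le\epsilon$. ∎

## Appendix C: Proofs for Section 4

In both examples $X$ has independent coordinates, and $A$ reveals a random set $R$ of positions. A product of centered functions of the coordinates in a set $I$ is an eigenfunction of $TT^*$ with eigenvalue $\Pr(I\subseteq R)$. This gives the stated spectra.

**Proof of Proposition 4.1.** We may take $\Phi(x)=x$. Let $P_F$ be the projection onto a subspace $F$ of dimension at most $k$, and let $G$ be a standard Gaussian vector. Since $\mathbb Ee^{\langle y,X\rangle}\le e^{|y|^2/2}$,
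$$\mathbb Ee^{|P_FX|^2/4}=\mathbb Ee^{\langle P_FG,X\rangle/\sqrt2}\le\mathbb Ee^{|P_FG|^2/4}\le2^{k/2}.$$
Each reconstruction lies in one of at most $M^k$ such subspaces. By Jensen's inequality,
$$d/2\le\mathbb E\max_F|P_FX|^2\le4\ln\big(M^k2^{k/2}\big)\le4k\ln(2M).$$

For part 2, let $Z$ be the mixture component and put $m_z=\mathbb E[X\mid Z=z]$. For each coordinate,
$$\|\mathbb E[X_i\mid Z]\|\ge\|T'^*X_i\|\ge\Delta,$$
so $\mathbb E|m_Z|^2\ge d\Delta^2$. On the other hand,
$$\tfrac12\mathbb E|m_Z|^2=\mathbb E\big[\langle X,m_Z\rangle-\tfrac12|m_Z|^2\big]\le\ln\sum_z\mathbb Ee^{\langle X,m_z\rangle-|m_z|^2/2}\le\ln L .\qquad∎$$

**Proof of Proposition 4.2.** Identify $\mathbb R^d$ with the vectors in $\mathbb R^{\ell\times n}$ whose rows sum to zero. Then $\Phi(x)$ is the projection of $\sqrt n\sum_ie_{i,x_i}$ onto this space, and $|\Phi(x)|^2=d$.

By Markov's inequality, the squared reconstruction error is at most $2d/3$ with probability at least $1/4$. In that event, the span $F$ of the atoms used satisfies $|P_F\Phi(x)|^2\ge d/3$. For $n\ge4$, this gives
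$$\Big|P_F\sum_ie_{i,x_i}\Big|\ge\sqrt\ell/2. \tag{7}$$

Fix $F$, and call a basis vector $e$ heavy if $|P_Fe|^2>1/(16\ell)$. There are at most $16\ell k$ heavy vectors. The other terms contribute at most $\sqrt\ell/4$ to the left side of (7), so at least $\ell/16$ of the vectors $e_{i,x_i}$ must be heavy. For large $n$, a union bound over subspaces and sets of positions yields
$$1/4\le M^k\,2^\ell\,(16\ell k/n)^{\ell/16}.$$
Since $M=O(n)$, letting $n\to\infty$ forces $k\ge\ell/16$. The expression for $\ell$ in terms of the singular values follows from Example 1.2. ∎
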